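# The Variation of Information Between Markov Processes with Finite Lookahead and Its Exponent of Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vidyasagar defined a distance between distributions on two different finite sets, by minimizing the variation of information over all couplings, and interpreted it as a distance rate between i.i.d. processes. This interpretation is exact if neither process may look ahead at the other. We ask how the rate $d_L$ behaves when each process may look $L$ steps ahead. Consider two stationary, irreducible, aperiodic Markov chains on finite sets. Suppose that their self-informations have the same first $r\ge 1$ asymptotic cumulants, the first being the entropy rate, and that the next cumulants differ. We prove that $d_L$ has order $L^{-\gamma_r}$, up to a polylogarithmic factor, where $\gamma_r=1+(r-1)2^{r-1}$. The exponents are thus $1,3,9,25,65,\ldots$, and each of them already occurs for i.i.d. processes. The lower bound applies to every coupling with lookahead $L$, and is a quantitative form of the invariance of Tuncel's beta function under regular isomorphism. The upper bound is obtained from a cascade of feedback loops, each of which squares the error left by the preceding one.

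# 1 Introduction

## 1.1 Motivation

Let $\boldsymbol\phi$ and $\boldsymbol\psi$ be distributions on finite sets $\mathbb A$ and $\mathbb B$. Building on the variation of information of [2], Vidyasagar [1] introduced the distance
$$d(\boldsymbol\phi,\boldsymbol\psi)=\min\{H(X|Y)+H(Y|X): X\sim\boldsymbol\phi,\ Y\sim\boldsymbol\psi\}.$$
His purpose was to compare quantized signals in a control system. He regarded $d$ as a distance rate between i.i.d. processes, and proposed Markov processes as the next case. Much of the later work concerns computation. The underlying minimum entropy coupling problem is strongly NP-hard [3] and has additive approximation schemes [4, 5].

For signals there is a further issue, namely timing. A device that translates one signal into the other can read only a limited distance ahead, and so can a device that translates back. This suggests the question studied here. *If both translations may look $L$ steps ahead, how small can the variation of information per letter be made?*

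## 1.2 An Observation About Timing

Some restriction on timing is essential. Irreducible aperiodic chains with the same entropy rate are isomorphic [6], and an isomorphism is a coupling whose variation of information has rate zero. So the unrestricted rate cannot tell such chains apart. At the other extreme, zero lookahead recovers exactly the distance $d$ for i.i.d. processes (Theorem 1). Couplings with zero lookahead are called bicausal in optimal transport, where they are studied with a fixed ground cost [7]. Letter-by-letter maximization of mutual information appears in [8], and unrestricted couplings of long blocks appear in [9].

The closest earlier results belong to ergodic theory. An isomorphism that looks only boundedly far ahead, as does its inverse, is called regular. Fellgett and Parry [10] showed that it preserves the asymptotic variance of the self-information. Tuncel [11] showed that it preserves the beta function, which encodes all the asymptotic cumulants. Related obstructions for finitary codes, under moment assumptions on the coding length, are due to Schmidt [12] and to Harvey and Peres [13]. These theorems rule out certain perfect translations. To our knowledge, the size of the unavoidable imperfection has not been determined.

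## 1.3 Contributions of the Paper

We determine this size, up to logarithmic factors, for irreducible aperiodic finite chains with equal entropy rates and different beta functions. If exactly the first $r$ cumulants agree, then the optimal rate is $L^{-\gamma_r}$ up to such factors, where
$$\gamma_r=1+(r-1)2^{r-1}.$$
No lattice or Diophantine condition on the probabilities is needed. For comparison, coupling i.i.d. processes in independent blocks of length $L$ cannot do better than order $L^{-r/2}$.

The exponent can be explained informally as follows. Over $L$ steps, the normalized self-informations differ in their cumulant of order $r+1$ by about $\eta=L^{-(r-1)/2}$. A discrepancy of size $\eta$ at order $k+1$ can be absorbed by letting a conditional cumulant of order $k$ perform a random walk with steps of size $\eta$. To keep this walk bounded one needs a restoring drift of size $\eta^2$, and that drift is a new discrepancy at order $k$. After $r$ squarings the discrepancy reaches the mean, where it must be paid for in entropy. Section 3 proves that no coupling can do better than this, and Section 4 constructs one that does essentially as well.

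We borrow several classical tools: martingale approximation [14], the spectral approach to Edgeworth expansions [15], and the interval algorithm [16]. Lemma 4 is a sequential analog of Holenstein's repair of approximately no-signaling distributions [17].

# 2 The Variation of Information with Lookahead

## 2.1 Concepts from Markov Chains

Logarithms are natural, and distances between probability laws are in total variation. We write $U^j=(U_1,\ldots,U_j)$. This is empty if $j\le0$, and is the whole sequence if $j$ exceeds its length. A **source** is a stationary, irreducible, aperiodic Markov chain on a finite set with at least two elements. The symbols $c,C$ denote positive constants, which may depend on the sources and on $r$, and may change from line to line.

Let $X$ be a source with transition matrix $P$ and stationary distribution $\pi$. Raise each nonzero entry of $P$ to the power $1-\theta$. The logarithm of the Perron root of the resulting matrix has an expansion
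$$\sum_{k\ge1}\kappa_k(X)\,\theta^k/k!$$
near zero. We call the $\kappa_k(X)$ the **information cumulants** of $X$. The first is the entropy rate $h>0$. For an i.i.d. source they are the cumulants of $-\log\phi_{X_1}$. Put
$$\Lambda_X(\theta)=\sum_{k\ge2}\kappa_k(X)\theta^k/k!,\qquad A_t=-\log\Pr(X^t)-th .$$
For a second source $Y$, the analog of $A_t$ is denoted by $B_t$.

We use the following standard consequences of the perturbation theory of a simple eigenvalue [15]. There are right and left eigenvectors $R(\theta),\tilde R(\theta)$, analytic near zero and real for real $\theta$, with $R_x(0)=1$, $\tilde R_x(0)=\pi_x$ and $\sum_x\tilde R_x(\theta)R_x(\theta)=1$. Uniformly for small complex $\theta$,
$$\mathbb E\big[e^{\theta(A_{t+n}-A_t)}1_{\{X_{t+n}=x'\}}\,\big|\,X_t=x\big]=e^{n\Lambda_X(\theta)}R_x(\theta)\tilde R_{x'}(\theta)+O(e^{-cn}).\tag{1}$$
In particular, for small real $\theta$,
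$$\mathbb E\big[e^{\theta(A_{t+n}-A_t)}\,\big|\,X_t\big]\le Ce^{Cn\theta^2}.\tag{2}$$
The eigenvector equation says that
$$\mathcal M_t=e^{\theta A_t-t\Lambda_X(\theta)}R_{X_t}(\theta)\tag{3}$$
is a martingale. Its derivative at zero, $A_t+R'_{X_t}(0)$, is a martingale whose increments have variance $\kappa_2$. Hence $A_t$ is bounded if $\kappa_2=0$.

## 2.2 Setting Up the Problem

**Definition 1** *A joint law of two sequences $U,V$ has **lookahead** $K$ if, for every $j$,*
$$V^j\perp U\mid U^{j+K}\qquad\text{and}\qquad U^j\perp V\mid V^{j+K}.$$
*It has lookahead $K$ **with error** $\epsilon$ if, for every $j$, the law of $(U,V^j)$ is within $\epsilon$ of a law satisfying the first condition, and the law of $(V,U^j)$ is within $\epsilon$ of a law satisfying the second.*

Thus lookahead $K$ means that either sequence can be generated from the other by a randomized device that reads $K$ letters ahead.

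**Definition 2** *For processes $X,Y$ over finite sets, let*
$$d_L(X,Y)=\inf\ \limsup_{t\to\infty}\frac1t\big[H(X^t|Y^t)+H(Y^t|X^t)\big],$$
*where the infimum is over all couplings with lookahead $L$, stationary or not. The upper limit is called the **cost** of the coupling.*

**Lemma 1** *Suppose $(U,V)$ has lookahead $K$ and $(V,W)$ has lookahead $K'$, both with error $\epsilon$. If $U$ and $W$ are conditionally independent given $V$, then $(U,W)$ has lookahead $K+K'$ with error $3\epsilon$.*

**Proof:** After changing the law of $(U,V,W^j)$ by at most $2\epsilon$, we may generate $W^j$ from $V^{j+K'}$ alone. After a further change of at most $\epsilon$, we may generate $V^{j+K'}$ from $U^{j+K+K'}$ alone. The other direction is symmetric. ∎

**Theorem 1** *The quantity $d_L$ is symmetric and nonincreasing in $L$, and $d_{L+L'}(X,Z)\le d_L(X,Y)+d_{L'}(Y,Z)$. In particular, $d_0$ is a pseudometric. For i.i.d. processes with marginals $\boldsymbol\phi,\boldsymbol\psi$ we have $d_0=d(\boldsymbol\phi,\boldsymbol\psi)$. For sources, $d_L(X,Y)\ge|\kappa_1(X)-\kappa_1(Y)|$.*

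**Proof:** Symmetry and monotonicity are immediate. The triangle inequality follows from Lemma 1 with $\epsilon=0$ and the triangle inequality for the variation of information [1, Theorem 1].

For i.i.d. processes and lookahead zero, the conditional law of $(X_{t+1},Y_{t+1})$ given $(X^t,Y^t)$ is a coupling of $\boldsymbol\phi$ and $\boldsymbol\psi$. The chain rule then gives $d_0\ge d$, and independent copies of an optimal coupling give equality.

Finally, $H(X^t|Y^t)+H(Y^t|X^t)\ge|H(X^t)-H(Y^t)|$. ∎

## 2.3 The Main Theorem

By Theorem 1, $d_L$ can tend to zero only if the entropy rates agree.

**Theorem 2** *Let $r\ge1$, and let $X,Y$ be sources with $\kappa_k(X)=\kappa_k(Y)$ for $1\le k\le r$. Put $\gamma_r=1+(r-1)2^{r-1}$.*

*(a) If $\kappa_{r+1}(X)\ne\kappa_{r+1}(Y)$, then $d_L(X,Y)\ge cL^{-\gamma_r}$ for all $L\ge1$.*

*(b) In every case, $d_L(X,Y)\le L^{-\gamma_r}(\log L)^C$ for all large $L$.*

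If all the cumulants agree, part (b) shows that $d_L$ decays faster than every power of $L$. For i.i.d. sources this occurs only when the marginals are permutations of each other, because the function $\sum_i\phi_i^{1-\theta}$ determines the multiset of probabilities.

**Example 1** *Fix $r\ge1$. For each even $i\le r+1$, let $\boldsymbol\phi$ have $2^i\binom{r+1}{i}$ letters of probability $2^{-r-i}$. Define $\boldsymbol\psi$ in the same way from the odd $i$. Then*
$$\sum_x\phi_x^{1-\theta}-\sum_y\psi_y^{1-\theta}=2^{r(\theta-1)}(1-2^\theta)^{r+1},$$
*so exactly the first $r$ cumulants agree. Hence every exponent $\gamma_r$ occurs.*

*For $r=1$ we obtain Meshalkin's pair [18], namely $[\frac12\ \frac18\ \frac18\ \frac18\ \frac18]$ and $[\frac14\ \frac14\ \frac14\ \frac14]$, and the exponent is $1$. For $r=2$, one distribution consists of $\frac14$ and twelve copies of $\frac1{16}$, the other consists of six copies of $\frac18$ and eight copies of $\frac1{32}$, and the exponent is $3$.*

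To compare with block coupling, consider i.i.d. sources as in part (a). A joint probability is at most either marginal probability. Hence every coupling of $X^L$ and $Y^L$ has variation of information at least
$$\mathbb E|A_L-B_L|\ge\sqrt L\,\big|e^{L\Lambda_X(i/\sqrt L)}-e^{L\Lambda_Y(i/\sqrt L)}\big|\ge cL^{1-r/2}$$
for large $L$. Independent blocks of length $L$ therefore cost at least $cL^{-r/2}$ per letter.

# 3 A Lower Bound for Every Coupling

## 3.1 Conditional Cumulants

Assume the hypotheses of Theorem 2(a), and fix a coupling with lookahead $L$ and cost $v$. Let $\mathcal F_j$ be the $\sigma$-field generated by $(X^{jL},Y^{jL})$. For any sequence write $\Delta u_j=u_{j+1}-u_j$. Call a family of random variables **tame** if each of its absolute moments is bounded independently of $j$, of $L$ and of the coupling. Sums, products and conditional expectations preserve tameness.

Put $\theta=s/\sqrt L$, and for $j\ge1$ define $\mathcal F_j$-measurable variables $\alpha_j^{(k)}$ by
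$$\log\mathbb E\big[e^{\theta A_{(j+1)L}}R_{X_{(j+1)L}}(\theta)\,\big|\,\mathcal F_j\big]=\sum_{k\ge1}\alpha_j^{(k)}s^k .$$
All the variables involved take finitely many values, so the expansion is valid near $s=0$. By (2), the variable $(A_{(j+1)L}-A_{jL})/\sqrt L$ is tame. Factoring out $e^{\theta A_{jL}}$ shows that
$$\alpha_j^{(1)}-A_{jL}/\sqrt L\qquad\text{and}\qquad\alpha_j^{(k)}\quad(k\ge2)$$
are tame. Hence $\Delta\alpha_j^{(k)}$ is tame for each $k\ge1$.

The lookahead condition gives $\mathbb E[\mathcal M_{(j+2)L}|\mathcal F_j]=\mathbb E[\mathcal M_{(j+1)L}|\mathcal F_j]$. So $\mathbb E[\mathcal M_{(j+1)L}|\mathcal F_j]$ is a martingale in $j$, which is to say that
$$\mathbb E\Big[\exp\Big(\sum_k\Delta\alpha_j^{(k)}s^k\Big)\,\Big|\,\mathcal F_j\Big]=e^{L\Lambda_X(s/\sqrt L)}.\tag{4}$$

Define $\beta_j^{(k)}$ from $Y$ in the same way, and put
$$w_j^{(k)}=\alpha_j^{(k)}-\beta_j^{(k)},\qquad \epsilon_k^2=\limsup_{N\to\infty}\frac1N\sum_{j=1}^N\mathbb E\big(\Delta w_j^{(k)}\big)^2 .$$
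By tameness, each $\epsilon_k$ is bounded by a constant.

**Lemma 2** *With $\eta=L^{-(r-1)/2}$, we have $\epsilon_1\ge c\,\eta^{2^{r-1}}$.*

**Proof:** The coefficient of $s^k$ in the exponential in (4) is $\Delta\alpha_j^{(k)}$ plus a fixed polynomial in the $\Delta\alpha_j^{(i)}$ with $i<k$. Subtract the corresponding identity for $Y$. The result is
$$\mathbb E\big[\Delta w_j^{(k)}\,\big|\,\mathcal F_j\big]=m_k+\sum_{i<k}\mathbb E\big[G_{kij}\,\Delta w_j^{(i)}\,\big|\,\mathcal F_j\big],\tag{5}$$
where the $G_{kij}$ are tame, and $m_k$ is the coefficient of $s^k$ in $e^{L\Lambda_X(s/\sqrt L)}-e^{L\Lambda_Y(s/\sqrt L)}$. By hypothesis, $m_k=0$ for $k\le r$ and $|m_{r+1}|=c\eta$.

Let $2\le k\le r$, and drop the superscript $k$. Average the expectation of the identity
$$(\Delta w_j)^2=w_{j+1}^2-w_j^2-2w_j\Delta w_j$$
over $j$. The first two terms telescope, and contribute nothing in the limit because $w_j$ is tame. To the last term apply (5) and the Cauchy–Schwarz inequality, noting that $w_jG_{kij}$ is tame. This gives
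$$\epsilon_k^2\le C(\epsilon_1+\cdots+\epsilon_{k-1}).$$
Since $\epsilon_1\le C$, induction yields $\epsilon_k\le C\epsilon_1^{2^{1-k}}$ for $k\le r$.

Now average the expectation of (5) with $k=r+1$. The left side telescopes, so
$$\eta\le C(\epsilon_1+\cdots+\epsilon_r)\le C\epsilon_1^{2^{1-r}},$$
as required. ∎

## 3.2 The Cost of Confining a Martingale

**Lemma 3** *We have $\epsilon_1^2\le CLv$.*

**Proof:** By (5), $Z_j=\sqrt L\,w_j^{(1)}$ is a martingale. Since $A$ and $B$ have bounded increments,
$$|Z_j-(A_{jL}-B_{jL})|\le CL,\qquad|\Delta Z_j|\le CL.$$
Define
$$I_j=-\log\Pr(Y^{jL}\mid X),\qquad I_j'=-\log\Pr(X^{jL}\mid Y).$$
These sequences start at zero and are nondecreasing, so $D_j=I_j+I_j'-I_{j-1}-I'_{j-1}\ge0$. By the lookahead condition, the conditioning in $I_j$ and $I_j'$ may be restricted to the first $(j+1)L$ letters. Therefore the inequality
$$\Pr(X^{jL},Y^{(j-1)L})\ge\Pr(X^{jL},Y^{(j+1)L})$$
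reads
$$A_{jL}+I_{j-1}\le B_{(j+1)L}+Lh+I_j'.$$
Together with its counterpart with $X$ and $Y$ exchanged, this shows that the $\mathcal F_j$-measurable variable $Z_j+I_{j-1}-I'_{j-1}$ has absolute value at most $C_1L+D_j$, for a constant $C_1$.

Let $J_j$ be the point of $[-C_1L,C_1L]$ nearest to that variable. Then
$$|J_{j+1}-J_j-\Delta Z_j|\le2D_j+D_{j+1}.$$
Both $J_{j+1}$ and $J_j+\Delta Z_j$ are $O(L)$, so
$$(J_j+\Delta Z_j)^2\le J_{j+1}^2+CL(D_j+D_{j+1}).$$
Take expectations, use $\mathbb E[J_j\Delta Z_j]=0$, and sum over $j$ to obtain
$$\sum_{j=1}^N\mathbb E(\Delta Z_j)^2\le CL^2+CL\,\mathbb E(I_{N+1}+I'_{N+1}).$$
The last expectation is at most $H(Y^t|X^t)+H(X^t|Y^t)$ with $t=(N+1)L$. Divide by $NL$ and let $N\to\infty$. ∎

**Proof (of Theorem 2(a)):** Lemmas 2 and 3 give $v\ge cL^{-1}\eta^{2^r}=cL^{-\gamma_r}$. ∎

# 4 Construction of a Nearly Optimal Coupling

We couple the sources on **frames**, each consisting of $T$ blocks of $n$ letters. The aim is to keep $|A_t-B_t|$ of order at most $n$ throughout a frame. Under this condition the two sources turn out to determine each other, except near the end of the frame.

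## 4.1 Conventions and a Repair Step

Assume the hypotheses of Theorem 2. Let $n$ be large, put $\ell=\log n$, and let $T\le n^{\gamma_r}$. The construction involves a truncation order $M$, which does not depend on $n$ and is fixed at the very end. Constants may depend on $M$.

A quantity is **negligible** if, for every $N$, it is $O(n^{-N})$ provided that $M$ is large enough. A negligible quantity remains so when multiplied by a fixed power of $nT$. We write $\approx$ for equality of signed measures up to negligible total variation, and "w.h.p." for "outside an event of negligible probability."

Within a frame we condition on the initial states $X_0,Y_0$, and measure information from them, so that $A_0=B_0=0$. The **skeleton** of $X$ is the sequence
$$S_j=(X_{jn},\,A_{jn}-A_{(j-1)n}),\qquad1\le j\le T.$$
The skeleton of $Y$ is denoted by $S'$. Each $S_j$ has $n^{O(1)}$ possible values, because the probability of a block depends only on its transition counts. Given $S$, the blocks are independent. Each is uniform on its **class**, the set of blocks with the prescribed boundary states and probability.

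The following lemma allows us to impose the lookahead conditions only approximately.

**Lemma 4** *Let $\Pi$ be a joint law of sequences $U,V$ of length $T$ over finite sets. Suppose that it has lookahead $K$ with error $\epsilon$, and that its marginals are within $\epsilon$ of given laws $\mu,\nu$. Then there is a coupling of $\mu$ and $\nu$ with lookahead $K$ at distance $O(T^2\epsilon)$ from $\Pi$. The implied constant is absolute.*

**Proof:** We use repeatedly the fact that if two joint laws are within $\epsilon$, then their corresponding conditional laws are within $2\epsilon$ on average.

Define $\Pi_1$ by drawing $U$ from $\mu$, and then each $V_j$ from $\Pi(\,\cdot\mid U^{j+K},V^{j-1})$. On average under $\Pi$, this kernel is within $O(\epsilon)$ of $\Pi(\,\cdot\mid U,V^{j-1})$. Hence $\Pi_1$ is within $O(T\epsilon)$ of $\Pi$.

Let $\mathcal G_j=(U^{j-K-1},V^{j-1})$. Let $p_j$ be the law of $V_j$ given $\mathcal G_j$ under $\Pi_1$, and let $\nu_j=\nu(\,\cdot\mid V^{j-1})$. By the hypotheses, the average distance between $p_j$ and $\nu_j$ is $O(T\epsilon)$.

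Now generate $V$ as in $\Pi_1$, but accept the proposed letter $V_j$ only with probability $\min\{1,\nu_j(V_j)/p_j(V_j)\}$. At the first rejection, draw $V_j$ from the normalized measure $(\nu_j-p_j)_+$, and draw every later $V_i$ from $\nu_i$. The probability of a rejection is $O(T^2\epsilon)$, and $V^j$ is still generated from $U^{j+K}$.

The acceptance probabilities before step $j$ are functions of $\mathcal G_j$. So, given $\mathcal G_j$ and no earlier rejection, the proposal still has law $p_j$, and $V_j$ has law $\nu_j$. After an earlier rejection it also has law $\nu_j$. Thus $V_j$ has law $\nu_j$ given $\mathcal G_j$, for every $j$. This implies both that $V\sim\nu$ and that $U^i\perp V\mid V^{i+K}$ for every $i$. ∎

## 4.2 Smoothing the Information

In this subsection and the next, suppose that $r\ge2$ and that the common variance $\sigma^2=\kappa_2$ is positive. Put
$$z_j=\frac{A_{jn}-A_{(j-1)n}}{\sigma\sqrt n}.$$
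We replace these dependent discrete variables by nearly independent continuous ones, in such a way that the changes telescope.

Let $g$ be the standard normal density. For a polynomial $G$, put $g_G=G(-d/dx)\,g$. This is $g$ times a polynomial, and
$$\int e^{\theta x}g_G(x)\,dx=e^{\theta^2/2}G(\theta).$$
When $g_G$ is positive on $[-t,t]$, let $[G]_t$ be the probability density obtained by restricting it to that interval and normalizing.

Let $E(\theta)$ be the Taylor polynomial of order $M$ in $s$ of
$$\exp\big(s^{-2}\Lambda_X(s\theta/\sigma)-\theta^2/2\big),$$
evaluated at $s=n^{-1/2}$. Define $F$ from $Y$ in the same way. These are polynomials in $\theta$ of bounded degree, with the following properties.

- The polynomials $E-1$ and $F-1$ are divisible by $\theta^3$ and have coefficients $O(n^{-1/2})$.
- The polynomial $E-F$ is divisible by $\theta^{r+1}$ and has coefficients $O(n^{-(r-1)/2})$.

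In particular $g_E\approx[E]_\ell\approx[E]_{2\ell}$, and likewise for $F$.

**Lemma 5** *There is a joint law of $S$ and a real sequence $a_1,\ldots,a_T$ that has lookahead $1$ with negligible error, such that the law of $a$ is $\approx[E]_{2\ell}^{\otimes T}$ and, w.h.p.,*
$$\Big|\sum_{i\le j}(a_i-z_i)\Big|\le3\ell\quad\text{for all }j\le T.$$

**Proof:** Multiply
$$\exp\big(\tfrac12s^{-2}\Lambda_X(s\theta/\sigma)-\theta^2/4\big)$$
by $R_x(s\theta/\sigma)$. Take the Taylor polynomial of order $M$ in $s$, set $s=n^{-1/2}$, and multiply by $e^{\theta^2/4}$. The result is the moment generating function of a signed density $f_x$ of total mass $1$. Using $\tilde R_x$ in place of $R_x$ gives a signed density $\tilde f_x$ of mass $\pi_x$. Since $\sum_x\tilde R_xR_x=1$,
$$\sum_x\tilde f_x*f_x\approx g_E.\tag{6}$$

Let $\nu_{xx'}$ be the sub-probability law of $z_j$ on the event $X_{jn}=x'$, given $X_{(j-1)n}=x$. The functions just expanded are bounded for complex $|s|\le n^{-1/3}$ and $|\theta|\le n^{1/10}$. By Cauchy's estimate, their truncation errors at $s=n^{-1/2}$ are $O(n^{-M/6})$. It follows from (1) that the Fourier transforms of $\nu_{xx'}$ and $f_x*\tilde f_{x'}$ differ negligibly at frequencies up to $n^{1/10}$. Both transforms are bounded everywhere.

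Let $\Phi$ be a smooth function with values in an $L^1$ space, supported in $[-\ell-1,\ell+1]$, whose derivatives of each order are bounded uniformly in $n$. Its Fourier transform at frequency $t$ has norm $O(\ell(1+|t|)^{-N})$ for every $N$. Fourier inversion therefore gives
$$\int\Phi\,d\nu_{xx'}\approx\int\Phi(z)\,(f_x*\tilde f_{x'})(z)\,dz.\tag{7}$$

Choose a smooth cutoff $\chi$ with uniformly bounded derivatives, equal to $1$ on $[-\ell,\ell]$ and to $0$ outside $[-\ell-1,\ell+1]$. Define
$$k_{xx'}(\mu\mid z)=\chi(z)\,\frac{f_x(\mu)\tilde f_{x'}(z-\mu)}{(f_x*\tilde f_{x'})(z)}=\chi(z)\sqrt{2/\pi}\;e^{-2(\mu-z/2)^2}\,\frac{1+e_1(\mu-z/2,z)}{1+e_2(z)}.$$
Here $e_1,e_2$ are polynomials of bounded degree with coefficients $O(n^{-1/2})$. The second expression shows that $z\mapsto k_{xx'}(\,\cdot\mid z)$ is admissible in (7). It also shows that, for $|z|\le\ell$, this kernel is negligibly different from the probability density obtained by restricting it to $|\mu-z/2|\le\ell$ and normalizing.

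For each block, draw $\mu_j$ from that probability density, using $z_j$ and the two boundary states. Set $\mu_j=0$ if $|z_j|>\ell$, an event of negligible probability by (2). Obtain $\mu_{T+1}$ from an auxiliary extra block, and put
$$a_j=z_j-\mu_j+\mu_{j+1}.$$
The bound on the partial sums follows by telescoping. Also, $a^j$ is generated from $S^{j+1}$.

By (7), given everything up to the end of block $j$, with $X_{jn}=x'$, the law of $\mu_{j+1}$ is
$$\approx\sum_{x''}\int\chi(z)f_{x'}(\mu)\tilde f_{x''}(z-\mu)\,dz\approx f_{x'}(\mu).$$
Consequently, given $(S^{j-1},\mu^{j-1})$ with $X_{(j-1)n}=x$, the law of $(\mu_j,a_j)$ is
$$\begin{aligned}
&\approx\sum_{x'}\int k_{xx'}(\mu\mid z)\,f_{x'}(a-z+\mu)\,\nu_{xx'}(dz)\\
&\approx f_x(\mu)\sum_{x'}(\tilde f_{x'}*f_{x'})(a)\ \approx\ f_x(\mu)\,g_E(a).
\end{aligned}$$
Here we used (7) with values in $L^1(d\mu\,da)$, and then (6).

Thus, up to negligible error, $a_j$ has law $[E]_{2\ell}$ and is independent of $(S^{j-1},\mu^j)$. The latter determines $(S^{j-1},a^{j-1})$. Applying this successively, we see that $a_{j+1},\ldots,a_T$ are i.i.d. and independent of $(S^j,a^j)$, up to negligible error. This gives the law of $a$ and the remaining lookahead condition. ∎

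## 4.3 A Cascade of Feedback Loops

The next lemma is the central step of the construction.

**Lemma 6** *For some $T$ with $n^{\gamma_r}\ell^{-C}\le T\le n^{\gamma_r}$, there is a coupling of $a\sim[E]_{2\ell}^{\otimes T}$ and $b\sim[F]_\ell^{\otimes T}$ that has lookahead $\lceil\ell^2\rceil$ with negligible error, such that w.h.p.*
$$\Big|\sum_{i\le j}(a_i-b_i)\Big|\le C\sqrt n/\ell\quad\text{for all }j\le T.$$

**Proof:** The coupling maintains a real buffer $\xi$ and a state $w=(w_2,\ldots,w_r)$. The state is a function of the past outputs $b$. Given those outputs, the buffer will have density
$$q_w=[W]_{2\ell},\qquad W(\theta)=1+\sum_{k=2}^rw_k\theta^k .$$
Put $\delta=\ell^{-r-1}$. If $\max_k|w_k|\le2\delta$, then $q_w=(1+o(1))g$ uniformly on $[-2\ell,2\ell]$. Define damping rates by
$$\tau_{r+1}=n^{-(r-1)/2},\qquad\tau_k=\ell^{C_2}\tau_{k+1}^2\quad(2\le k\le r),$$
where the constant $C_2$ is chosen below. For large $n$ we have $\tau_2\le\cdots\le\tau_{r+1}\le n^{-1/2}$.

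*Step 1: The state update.* Suppose that $\max_k|w_k|\le\delta$. Put
$$\lambda=(1+2\tau_2w_2)^{1/2},\qquad W_0(\theta)=1+\sum_{k=2}^r(1-\tau_k)w_k\theta^k,$$
$$F_\lambda(\theta)=F(\lambda\theta)\sum_{i=0}^M\frac{(\tau_2w_2\theta^2)^i}{i!}.$$
If $b\sim[F]_\ell$, then the law of $u=\lambda b$ is $\approx g_{F_\lambda}$. This follows by Taylor expansion, in $L^1$, of the normal density and its derivatives with respect to the variance.

Consider the residual
$$\Gamma=EW-F_\lambda W_0=(E-F)W+F(W-W_0)+(F-F_\lambda)W_0 .$$
Its coefficients $\Gamma_0,\Gamma_1$ vanish, and so does $\Gamma_2$, by the choice of $\lambda$. The three terms on the right can be bounded separately. The first starts in degree $r+1$ and has coefficients $O(\tau_{r+1})$. In the second, the coefficient of $\theta^k$ is $O(\tau_{\min(k,r)})$. The third has coefficients $O(\tau_2)$. Hence $\Gamma_k=O(\tau_{\min(k,r+1)})$.

Write $\Gamma=\sum_{k=2}^r\theta^kN_k(\theta)$, where
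$$N_k(\theta)=\Gamma_{k+1}\theta\quad(k<r),\qquad N_r(\theta)=\sum_{i\ge1}\Gamma_{r+i}\theta^i .$$
When the output is $b$, and $u=\lambda b$, the new state is defined to be
$$w_k'=(1-\tau_k)w_k+\frac{g_{N_k}(u)}{g_{F_\lambda}(u)}.\tag{8}$$
For $|u|\le2\ell$, the last term is at most $\ell^{C_3}\tau_{k+1}$ in absolute value, where $C_3$ does not depend on $C_2$. In particular, $|w_k'|\le2\delta$. The mean of that term is negligible, because $\int g_{N_k}=N_k(0)=0$.

*Step 2: One exchange with the buffer.* Let $m_{\rm in}$ be the product density $q_w(\xi)\,[E]_{2\ell}(a)$. Let $m_{\rm out}$ be the density of $(u,\xi')$, where $u=\lambda b$ with $b\sim[F]_\ell$, and $\xi'\sim q_{w'}$ given $u$. By (8),
$$m_{\rm out}(u,\xi')\approx g_{F_\lambda}(u)\,g_{W_0}(\xi')+\sum_{k=2}^rg_{N_k}(u)\,g_{\theta^k}(\xi').$$
Under the signed density on the right, the sum $u+\xi'$ has moment generating function
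$$e^{\theta^2}(F_\lambda W_0+\Gamma)=e^{\theta^2}EW.$$
This is also the moment generating function of $\xi+a$ under $g_W(\xi)g_E(a)\approx m_{\rm in}$. So the laws of the coordinate sum under $m_{\rm in}$ and $m_{\rm out}$ differ negligibly.

Both densities vanish outside $[-2\ell,2\ell]^2$. On this square,
$$m_{\rm in}\ge(1-o(1))\,g\otimes g,\qquad m_{\rm out}\le(1+o(1))\,g\otimes g.$$
Hence $2m_{\rm in}-m_{\rm out}$ is a probability density. Now toss a fair coin.

- On heads, draw $(u,\xi')$ from $m_{\rm out}$ and set $(\xi,a)=(u,\xi')$.
- On tails, draw $(\xi,a)$ from $2m_{\rm in}-m_{\rm out}$ and $(u,\xi')$ from $m_{\rm out}$, with their sums maximally coupled.

This defines a coupling $\Pi_w$ of $m_{\rm in}$ and $m_{\rm out}$. Under it, the coin is independent of $(u,\xi')$, and w.h.p.
$$\xi+a=\lambda b+\xi'.\tag{9}$$
If $\delta<\max_k|w_k|\le2\delta$, we use the same construction with $\lambda=1$ and $w'=w$, and make no claim about (9).

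*Step 3: The sequences and their lookahead.* Start with $w=0$ and $\xi_1\sim q_0$. At step $j$, take a fresh input $a_j$. Draw the coin and $(u_j,\xi_{j+1})$ from $\Pi_w$ conditioned on $(\xi_j,a_j)$. Output $b_j=u_j/\lambda_j$, and update the state. By induction, $\xi_j$ has density $q_w$ given $b^{j-1}$, where $w$ is the current state. Hence the variables of step $j$ have law $\Pi_w$ given $b^{j-1}$, and the $b_j$ are i.i.d. with density $[F]_\ell$. Moreover, $b^j$ is generated from $a^j$.

For the other direction, note that the steps after $j$ depend on the earlier ones only through $(b^j,\xi_{j+1})$. So, given the whole sequence $b$, the other variables can be generated backward in time. At step $j$ one draws the coin and $(\xi_j,a_j)$ from $\Pi_w$ conditioned on $(u_j,\xi_{j+1})$.

In this description the coins are independent and fair. Heads at step $i$ gives $\xi_i=u_i$, after which $a^{i-1}$ is generated from $b^i$ alone. Thus $a^j$ can be generated from $b^{j+K}$, unless the coins at steps $j+1,\ldots,j+K$ all show tails. For $K=\lceil\ell^2\rceil$, this event has negligible probability.

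*Step 4: Stability.* Until the state first leaves $[-\delta,\delta]^{r-1}$, formula (8) expresses $w_k$ as a sum of noise terms with weights $(1-\tau_k)^i$. Set the noise terms to zero after that time. Their conditional means are negligible. The squares of the bounds on the weighted terms sum to at most
$$\ell^{2C_3}\tau_{k+1}^2/\tau_k=\ell^{2C_3-C_2}.$$
Choose $C_2=2C_3+2r+4$, so that this equals $\delta^2/\ell^2$. By Azuma's inequality and a union bound, the state leaves the box before time $T$ with probability $O(Te^{-c\ell^2})$, which is negligible.

Therefore (9) holds w.h.p. at every step, and then
$$\sum_{i\le j}(a_i-b_i)=\xi_{j+1}-\xi_1+\sum_{i\le j}(\lambda_i-1)b_i .$$
The terms of the last sum are $O(\tau_2\ell)$ and have negligible conditional means. By Azuma's inequality, all its partial sums are $O(\tau_2\ell^2\sqrt T)$ w.h.p. Take $T=\lfloor n/(\tau_2^2\ell^6)\rfloor$, which gives the stated bound on the partial sums. Since $\tau_2^2$ equals $n^{-(r-1)2^{r-1}}$ times a fixed positive power of $\ell$, this $T$ has the stated size. ∎

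We now return to all the cases of Theorem 2(b).

**Lemma 7** *Let $K=\lceil\ell^2\rceil+2$. For some $T$ with $n^{\gamma_r}\ell^{-C}\le T\le n^{\gamma_r}$, and for every pair of initial states, there is a coupling $\Pi$ of $S$ and $S'$ with lookahead $K$ under which, w.h.p., $|A_{jn}-B_{jn}|\le n$ for all $j\le T$.*

**Proof:** If $r=1$, take independent skeletons and $T=\lfloor n/\ell^3\rfloor$, and apply (2) with $\theta=\pm c/T$. If $r\ge2$ and $\kappa_2=0$, then $A$ and $B$ are bounded, and independent skeletons work with $T=n^{\gamma_r}$.

Otherwise apply Lemma 5 to both sources, and Lemma 6 in between. After negligible changes, the marginals of $a$ and $b$ in these three joint laws match. We can then join them into a Markov chain $S\to a\to b\to S'$. By Lemma 1, $(S,S')$ has lookahead $K$ with negligible error. Moreover, w.h.p.,
$$|A_{jn}-B_{jn}|\le\sigma\sqrt n\,(6\ell+C\sqrt n/\ell)\le n\quad\text{for all }j.$$
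Lemma 4 makes the marginals and the lookahead exact, with a negligible change. ∎

## 4.4 From Skeletons to Letters

It remains to fill in the blocks. We arrange for each source to carry a record of the other's skeleton, and we match the remaining randomness by the interval algorithm.

**Lemma 8** *With $K,T$ as in Lemma 7, there is a coupling of the two frames with a lookahead of $K$ blocks such that $H(X^{nT}|Y^{nT})+H(Y^{nT}|X^{nT})\le CKn$.*

**Proof:** If a variable $\zeta$ has at most $N$ values, then for any other variable $\zeta'$,
$$\Pr\{-\log\Pr(\zeta\mid\zeta')>t\}\le Ne^{-t}.\tag{10}$$
By (2), w.h.p. every block has self-information at least $hn/2$. Applying (10) to the skeleton symbols, we find that w.h.p. every class has at least $e^{hn/4}$ elements.

We first describe how to read a sequence $S'$ from $X$. For $j=1,\ldots,T-K$ in turn, partition the class of block $j+K$ into parts indexed by the possible values of $S_j'$. Make their sizes proportional to $\Pi(S_j'=\cdot\mid S^{j+K},S'^{\,j-1})$, up to a rounding error of at most one. Let $S_j'$ be the index of the part that contains the actual block. Draw the last $K$ symbols of $S'$ from their conditional law under $\Pi$. Since $\Pi$ has lookahead $K$ and the classes are exponentially large, the resulting law $\Pi_X$ of $(S,S')$ satisfies $\Pi_X\approx\Pi$.

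Given $(S,S')$, the frame of $X$ is uniform on a product $\mathcal C_1\times\cdots\times\mathcal C_T$ of classes and parts. The set $\mathcal C_j$ is determined by $(S^j,S'^{\,j-K})$. That pair takes its given value exactly when the first $j$ blocks lie in $\mathcal C_1\times\cdots\times\mathcal C_j$, and all such strings are equally probable. Hence
$$\Sigma_j:=\sum_{i\le j}\log|\mathcal C_i|=jnh+A_{jn}+\log\Pi_X(S^j,S'^{\,j-K}).$$
The same construction for $Y$ gives a law $\Pi_Y\approx\Pi$, sets $\mathcal C'_j$, and
$$\Sigma_j'=jnh+B_{jn}+\log\Pi_Y(S^{j-K},S'^{\,j}).$$

Because the three laws are negligibly different, w.h.p. the probabilities in these formulas are within a factor of two of their values under $\Pi$. By (10), applied to at most $2K$ skeleton symbols, w.h.p.
$$\Pi(S^{j+K},S'^{\,j})\ge e^{-n}\,\Pi(S^{j-K},S'^{\,j}).$$
Together with Lemma 7, this shows that w.h.p., for all $j\le T-K$,
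$$\Sigma_{j+K}-\Sigma_j'\ge Khn/2-2n-\log4\ge n.\tag{11}$$

Now draw $(S,S')$ from $\Pi$, and independently draw $\omega$ uniformly from $[0,1]$. Divide $[0,1]$ into equal intervals indexed lexicographically by $\prod_j\mathcal C_j$, and let the frame of $X$ be the index of the interval containing $\omega$. Obtain the frame of $Y$ from $\prod_j\mathcal C_j'$ and the same $\omega$. In the negligible event that a product is empty, choose arbitrarily.

The law of $(S,S',X)$ differs negligibly from its law under the reading procedure, and likewise for $Y$. So the marginals are correct up to negligible error. Also, w.h.p., the first $j+K$ blocks of $X$ reveal $(S^{j+K},S'^{\,j})$. They therefore reveal $\mathcal C'_1,\ldots,\mathcal C'_j$, together with an interval of length $e^{-\Sigma_{j+K}}$ containing $\omega$.

These data determine the first $j$ blocks of $Y$, unless the interior of the interval contains a multiple of $e^{-\Sigma_j'}$. Given the skeletons, that event has probability at most $e^{\Sigma'_j-\Sigma_{j+K}}$, which is negligible by (11).

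Thus, for $j\le T-K$, the first $j$ blocks of either source are w.h.p. a fixed function of the first $j+K$ blocks of the other. For larger $j$ the lookahead conditions are vacuous. Apply Lemma 4, with blocks as letters, to make the marginals and the lookahead exact. The change is negligible, so each frame still determines w.h.p. all but the last $K$ blocks of the other.

Finally, fix $M$ so large that this last error probability is $O(1/(nT))$. Fano's inequality then bounds both conditional entropies by $CKn$. ∎

**Proof (of Theorem 2(b)):** Draw the first letters of the two sources independently. Then generate successive frames by Lemma 8, each time using the current pair of states as initial states. Given the entire joint past, each new frame of either source has its correct Markov law. The result is therefore a coupling of the sources with lookahead $(K+1)n$.

By the chain rule, its cost is at most
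$$\frac{CKn}{nT}\le n^{-\gamma_r}(\log n)^C.$$
Given a large $L$, take $n=\lfloor L/(\log L)^3\rfloor$. Then $(K+1)n\le L$, and the claim follows. ∎

# 5 Conclusions

We have placed the distance of [1] at the start of a family of rates $d_L$, indexed by the permitted lookahead. For irreducible aperiodic finite Markov chains with equal entropy rates, the decay of $d_L$ is governed by the first information cumulant at which they differ. If that cumulant has order $r+1$, the exponent is $1+(r-1)2^{r-1}$. If there is no such cumulant, the decay is faster than every power.

A regular isomorphism gives $d_L=0$ for some $L$. Theorem 2(a) thus recovers, for these chains, the invariance results of [10, 11], and Theorem 2 as a whole measures how much each cumulant matters.

Our two bounds differ by a power of $\log L$, and we have not shown that this factor can be removed. Nor have we determined the precise decay when all the cumulants agree. Both questions remain open, as does the extension to hidden Markov processes.
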